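\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\Ihat}{\widehat I}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Proof of Asymptotic Normality for the Regression-based Estimator of Genetic Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genetic covariance quantifies how far two traits are driven by the same genetic variants. Wang, Li and Li estimate it from two high-dimensional generalized linear models, and their main theorem gives a convergence rate and a normal limit under a condition on the product of the two sparsity levels. This paper gives a short, self-contained proof of that theorem, including the error bound for the penalized fits. The idea is to bound the curvature term of the loss from below by an absolute value. This removes the cone condition, truncation, localization and peeling that appear in the usual analyses. The proof covers the full sparsity range, arbitrary sample overlap and unbalanced sample sizes. Two non-degeneracy conditions that are implicit in the original statement are made explicit, and examples show that the statement is false without either one.
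\end{abstract}

\section{Introduction}

Genome-wide association studies often find the same variants associated with several traits, and it is useful to summarize this sharing by one number. Let $x_i$ be the row vector of $p$ variants of individual $i$, and suppose that two traits follow
\begin{equation}\label{model}
y_i=f^*(x_i)+\eps_i,\qquad z_i=g^*(x_i)+v_i,\qquad \E[\eps_i\mid x_i]=\E[v_i\mid x_i]=0 .
\end{equation}
The two errors of an individual may be dependent, and $p$ may far exceed the sample sizes. The genetic covariance is
\[
I^*=\Cov\big(f^*(x_i),g^*(x_i)\big).
\]

\citet{WLL} fit $\ell_1$-penalized generalized linear models (GLMs) on one half of the data and compute a residual-corrected covariance $\Ihat$ on the other half. Their Theorem 1 bounds $|\Ihat-I^*|$ and establishes asymptotic normality when both models are correct. A proof has two parts: showing that the fits are accurate, and showing that the bias of $\Ihat$ is a product of their errors. Most of the difficulty lies in the first part, because the covariates are unbounded, the loss need be neither Lipschitz nor strongly convex, and the sparsity $s$ is restricted only by $s\log p/n\to0$.

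\subsection{Related literature}

Related functionals in linear models were studied by \citet{GWCL} and \citet{CG}. The product form of the bias appears in \citet{Robins}, and conditioning on the training sample is the standard argument of double machine learning \citep{DML}. The second part of our proof follows this argument and claims no new idea.

For the first part, the standard route is that of \citet{NRWY}; see also \citet[Chapter 9]{Wainwright}. The estimation error is confined to a cone, and restricted strong convexity is proved by truncating a quadratic form and then applying a concentration inequality for suprema, symmetrization, contraction and peeling. A further convexity argument deals with the fact that the resulting curvature is only local. \citet{BK} also use a cone and restricted strong convexity, for squared and logistic losses. For Lipschitz losses, \citet{vdG08,vdG12} uses symmetrization and contraction over $\ell_1$-balls, and avoids peeling by localizing to a neighborhood on which a margin condition holds; see also \citet{CLL}. The Lipschitz condition excludes least squares.

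Our argument is closest to that of van de Geer, and to the principle of \citet{Mendelson} that the second-order term of a convex loss needs only a one-sided bound. Lemma \ref{lem:abs} below is a standard type of estimate. A Gaussian version appears in \citet{PV}, and its main step is an easy case of the contraction principle \citep[Theorem 4.12]{LT}. We have not seen the supplement that contains the proofs of \citet{WLL}, so our comparisons are with the arguments just described.

\subsection{Our contributions}

We bound the Taylor remainder of the loss at an increment $u$ from below by
\[
r\,a\,|u|-Cr^2,
\]
where $a$ is a bounded weight and $r\in[0,1]$ is free. This bound holds for every $u$, so no localization is needed. Its variable part is Lipschitz and homogeneous in $u$, so no truncation or peeling is needed. The sampling errors are then multiples of an $\ell_1$-norm, which the penalty cancels, so no cone is needed. One inequality gives both the existence and the rate of the penalized fit, for linear and nonlinear links together. We have not found this argument in the literature. The only outside results used are elementary facts on sub-Gaussian variables, Bernstein's inequality and Lyapunov's central limit theorem.

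Section \ref{sec:method} recalls the estimator. Section \ref{sec:theory} states the theorem and examines its conditions, and Section \ref{sec:discuss} concludes. All proofs are in the Supplementary Material below, where Sections A and B form the complete proof of the theorem.

\paragraph{Notations}
For $\alpha=1,2$, let $\norm{U}_{\psi_\alpha}=\sup_{q\ge1}q^{-1/\alpha}(\E|U|^q)^{1/q}$. The letters $c$ and $C$ stand for positive constants that do not depend on the dimension, the sparsity levels, the sample sizes or $t$. We write $a\lesssim b$ if $a\le Cb$ for all large sample sizes. Throughout, $p\ge2$.

\section{Estimation of genetic covariance}\label{sec:method}

\subsection{Fitting the working models}

Put $X_i=(1,x_i)$ and $d=p+1$, so that coefficient vectors in $\R^d$ include the intercept. Trait $y$ is observed on a training set $\tilde\I_y$ and an evaluation set $\I_y$, each of size $n_y$. The sets $\tilde\I_z$ and $\I_z$, of size $n_z$, play the same roles for $z$. Individuals are independent, the split is treated as fixed, and $\tilde\I_y\cup\tilde\I_z$ is disjoint from $\I_y\cup\I_z$. The samples for the two traits may otherwise overlap in any way. Let
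\[
N=|\I_y\cup\I_z|,\qquad n=\min\{n_y,n_z\},\qquad n_{\max}=\max\{n_y,n_z\}.
\]

Let $F$ and $G$ be the cumulant functions of two GLMs with canonical links. In particular, they are convex. Write $f=F'$ and $g=G'$. The estimate $\hat\beta$ is any minimizer of
\begin{equation}\label{lasso}
Q(b)=\frac1{n_y}\sum_{i\in\tilde\I_y}\{F(X_ib)-y_iX_ib\}+\lambda_\beta\norm{b}_1,
\qquad \lambda_\beta=c_1\sqrt{\log p/n_y}.
\end{equation}
The estimate $\hat\gamma$ is defined in the same way from $G$, $z$, $\tilde\I_z$ and $\lambda_\gamma=c_2\sqrt{\log p/n_z}$. The fitted means are $\hat f(x_i)=f(X_i\hat\beta)$ and $\hat g(x_i)=g(X_i\hat\gamma)$.

\subsection{Estimating the genetic covariance}

Let $\Pn_N$, $\Pn_y$ and $\Pn_z$ denote averages over $\I_y\cup\I_z$, $\I_y$ and $\I_z$. The estimator of \citet{WLL} is
\begin{equation}\label{Ihat}
\Ihat=\Pn_N[\hat f\hat g]+\Pn_y[(y-\hat f)\hat g]+\Pn_z[(z-\hat g)\hat f]-\hat\mu_f\hat\mu_g,
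\end{equation}
where $\hat\mu_f=\Pn_N\hat f+\Pn_y(y-\hat f)$ and $\hat\mu_g=\Pn_N\hat g+\Pn_z(z-\hat g)$ estimate $\mu_f=\E f^*(x_i)$ and $\mu_g=\E g^*(x_i)$. With $f^c=f^*-\mu_f$ and $g^c=g^*-\mu_g$, its oracle counterpart is
\begin{equation}\label{In}
I_n=\Pn_N[f^cg^c]+\Pn_y[\eps g^c]+\Pn_z[vf^c].
\end{equation}

\section{Convergence rate and asymptotic normality}\label{sec:theory}

Both models are taken to be correctly specified: $f^*(x_i)=f(X_i\beta)$ and $g^*(x_i)=g(X_i\gamma)$, where $\beta$ and $\gamma$ have $s_\beta$ and $s_\gamma$ nonzero entries. The following are the assumptions of \citet{WLL}, with constants $K\ge1$ and $L>0$.

\begin{Assumption}\label{A1}
The $x_i$ are i.i.d.\ and centered, and $\norm{x_iu}_{\psi_2}\le K\norm{u}_2$ for all $u\in\R^p$. Their covariance matrix $\Sigma$ has eigenvalues in $[K^{-1},K]$.
\end{Assumption}

\begin{Assumption}\label{A2}
The $\psi_2$-norms of $y_i,z_i,\eps_i,v_i$ are at most $K$. The variances of $\eps_i$, $v_i$, $f^*(x_i)$ and $g^*(x_i)$ are at least $K^{-1}$.
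\end{Assumption}

\begin{Assumption}\label{A3}
The functions $f$ and $g$ are differentiable, with $|f'|,|g'|\le K$. Almost surely, for all $u\in\R$,
\[
|f'(X_i\beta+u)-f'(X_i\beta)|\le L|u|,\qquad |g'(X_i\gamma+u)-g'(X_i\gamma)|\le L|u|.
\]
\end{Assumption}

Assumption \ref{A2} forces $s_\beta,s_\gamma\ge1$. The original statement also relies on two conditions that it does not list as hypotheses. The first is that the Fisher information does not degenerate: for a constant $\kappa>0$ and all $\delta\in\R^d$,
\begin{equation}\label{N1}
\E[f'(X_i\beta)(X_i\delta)^2]\ge\kappa\norm{\delta}_2^2,\qquad
\E[g'(X_i\gamma)(X_i\delta)^2]\ge\kappa\norm{\delta}_2^2. \tag{N1}
\end{equation}
This is a usual condition for penalized GLMs; see, for example, (A1) in \citet{BK}. The second is asserted in the text after the original theorem, and is needed only to standardize the estimator:
\begin{equation}\label{N2}
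\Var(I_n)\ge c/n. \tag{N2}
\end{equation}
Section \ref{sec:nondeg} shows that neither can be omitted.

\subsection{Theoretical properties under correct model specification}

Write $\rho_y=\sqrt{s_\beta\log p/n_y}$ and $\rho_z=\sqrt{s_\gamma\log p/n_z}$.

\begin{Theorem}[Wang, Li and Li]\label{thm}
Suppose that Assumptions \ref{A1}--\ref{A3} and \eqref{N1} hold and that $\max\{\rho_y,\rho_z\}=o(1)$. Fix $c_0>0$, and let $c_1$ and $c_2$ be sufficiently large constants. For all large $n$ and every $t>0$, with probability at least $1-p^{-c_0}-14e^{-t^2}$,
\begin{equation}\label{rate}
|\Ihat-I^*|\lesssim\big(n_y^{-1/2}+n_z^{-1/2}\big)t+\sqrt{s_\beta s_\gamma}\,\frac{\log p}{\sqrt{n_yn_z}}.
\end{equation}
If also $\sqrt{s_\beta s_\gamma}\log p=o(\sqrt{n_{\max}})$, then $\Ihat-I_n=o_p(n^{-1/2})$, and under \eqref{N2},
\begin{equation}\label{clt}
(\Ihat-I^*)/\sqrt{\Var(I_n)}\overset{d}{\to}N(0,1).
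\end{equation}
\end{Theorem}

The original statement has an extra $o(n_y^{-1/2}+n_z^{-1/2})$ in \eqref{rate} and an extra $e^{-cn}$ in the failure probability. Neither is needed here. The main step is the following bound, whose rate is well known.

\begin{Proposition}\label{prop:lasso}
Under the conditions for \eqref{rate}, for all large $n$ and with probability at least $1-p^{-c_0}$, the function $Q$ attains its minimum and every minimizer satisfies $\norm{\hat\beta-\beta}_2\lesssim\rho_y$. The same holds for $\hat\gamma$, with $\rho_z$ in place of $\rho_y$.
\end{Proposition}

\subsection{The non-degeneracy conditions}\label{sec:nondeg}

The next two propositions are not used in the proof of Theorem \ref{thm}. The first shows that the conditions hold in the usual settings.

\begin{Proposition}\label{prop:suff}
Suppose that Assumptions \ref{A1}--\ref{A3} hold.

\textup{(a)} The inequality for $f$ in \eqref{N1} holds if $f'(X_i\beta)\ge c$ almost surely, as in every linear model. It also holds if $\norm{\beta}_2\le C$ and $f'$ is a fixed positive continuous function, as for the logistic link. The same is true for $g$.

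\textup{(b)} Condition \eqref{N2} holds if, for each $i$, the errors of the traits observed on individual $i$ have a conditional covariance matrix given $x_i$ with eigenvalues at least $c$.
\end{Proposition}

The second shows that any correct proof must use conditions of this kind.

\begin{Proposition}\label{prop:nec}
In each of the following cases there is a sequence of correctly specified models that satisfies Assumptions \ref{A1}--\ref{A3}, with $p=n_y=n_z=n$ and $s_\beta=s_\gamma=1$.

\textup{(a)} The models are logistic and \eqref{N2} holds, but \eqref{rate} and \eqref{clt} fail for every constant $c_1=c_2>0$.

\textup{(b)} The models are linear, so that \eqref{N1} holds, and $\Var(I_n)>0$, but \eqref{clt} fails.
\end{Proposition}

\section{Discussion}\label{sec:discuss}

Restricted strong convexity describes the empirical loss over a whole range of scales. An error bound needs less: the loss only has to grow faster than the penalty can fall, and the penalty falls at most linearly. A linear lower bound with a well-chosen slope is therefore enough. After that step, Theorem \ref{thm} follows from an exact formula for the bias and from bounds on sample averages. We have not treated the full-sample estimator or the results under mis-specification in \citet{WLL}.

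\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

We use three standard facts \citep[Sections 2.5--2.8]{Vershynin}. First, $\norm{UV}_{\psi_1}\le2\norm{U}_{\psi_2}\norm{V}_{\psi_2}$. Second, if $\E U=0$, then $\E e^{qU}\le\exp(Cq^2\norm{U}_{\psi_2}^2)$ for all real $q$. The third is Bernstein's inequality: if $U_1,\dots,U_m$ are independent with $\norm{U_i}_{\psi_1}\le M$, then
\begin{equation}\label{bern}
\Pr\Big(\Big|\frac1m\sum_{i=1}^m(U_i-\E U_i)\Big|>\frac{CMt}{\sqrt m}\Big)\le2e^{-t^2},\qquad 0<t\le\sqrt m .
\end{equation}

\section{Proof of Proposition \ref{prop:lasso}}

\begin{Lemma}\label{lem:abs}
Let $Z_1,\dots,Z_m$ be i.i.d.\ row vectors in $\R^d$ whose entries have $\psi_2$-norm at most $M$. For $t>0$, with probability at least $1-2de^{-t^2}$,
\[
\frac1m\sum_{i=1}^m|Z_i\delta|\ge\E|Z_1\delta|-\frac{CMt}{\sqrt m}\norm{\delta}_1\qquad\text{for all }\delta\in\R^d.
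\]
\end{Lemma}

\begin{proof}
By homogeneity it suffices to bound $W=\max_\delta\sum_i(\E|Z_i\delta|-|Z_i\delta|)$, where $\delta$ ranges over the unit $\ell_1$-ball. Let $Z_i'$ be independent copies of the $Z_i$, let $\xi_i$ be independent uniform signs, and let $q>0$. Jensen's inequality, symmetry and $e^{a+b}\le(e^{2a}+e^{2b})/2$ give
\[
\E e^{qW}\le\E\exp\Big(q\max_\delta\sum_i\xi_i(|Z_i'\delta|-|Z_i\delta|)\Big)
\le\E\exp\Big(2q\max_\delta\sum_i\xi_i|Z_i\delta|\Big).
\]
Deleting the absolute values one at a time cannot decrease the last expectation. Indeed, fix everything except $\xi_i$, let $H(\delta)$ be the sum of the other terms, and put $m_\pm=\max_\delta\{H(\delta)\pm Z_i\delta\}$. Then
\[
\max_\delta\{H(\delta)+|Z_i\delta|\}=\max\{m_+,m_-\},\qquad
\max_\delta\{H(\delta)-|Z_i\delta|\}\le\min\{m_+,m_-\}.
\]
Hence $\E e^{qW}\le\E\exp(2q\norm{\sum_i\xi_iZ_i}_\infty)\le2d\exp(Cq^2M^2m)$. Markov's inequality with $q=t/(M\sqrt m)$ completes the proof.
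\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lasso}]
Write $m=n_y$, $\lambda=\lambda_\beta$ and $s=s_\beta$. Sums run over $\tilde\I_y$. Put
\[
\eta_i=X_i\beta,\qquad w_i=f'(\eta_i)\in[0,K],\qquad a_i=\frac{w_i^2}{2L},\qquad
B_i(u)=F(\eta_i+u)-F(\eta_i)-f(\eta_i)u .
\]

\noindent\emph{Step 1: an absolute value below the loss.}
Let $r\in[0,1]$ and $\tau=rw_i/L$. By Assumption \ref{A3}, both $B_i'(\tau)$ and $-B_i'(-\tau)$ are at least $w_i\tau-L\tau^2/2\ge w_i\tau/2=ra_i$. Since $B_i$ is convex and nonnegative,
\begin{equation}\label{minorant}
B_i(u)\ge ra_i(|u|-\tau)\ge ra_i|u|-C_1r^2\qquad\text{for all }u\in\R,
\end{equation}
where $C_1=K^3/(2L^2)$.

\medskip\noindent\emph{Step 2: the sampling errors.}
By \eqref{N1} and the Cauchy--Schwarz inequality,
\[
\kappa^2\norm{\delta}_2^4\le\big(\E[w_i(X_i\delta)^2]\big)^2\le\E[w_i^2|X_i\delta|]\;\E|X_i\delta|^3 .
\]
As $\E|X_i\delta|^3\le C\norm{\delta}_2^3$, we get $\E[a_i|X_i\delta|]\ge\kappa_0\norm{\delta}_2$ for a constant $\kappa_0>0$. Take $t^2=\log(4dp^{c_0})$, so that $t^2\lesssim\log p=o(m)$. Apply Lemma \ref{lem:abs} to $Z_i=a_iX_i$, and apply \eqref{bern} to each of the $d$ mean-zero entries of $\eps_iX_i$. If $c_1$ is large enough, then with probability at least $1-4de^{-t^2}=1-p^{-c_0}$, for all $\delta\in\R^d$,
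\begin{equation}\label{event}
\frac1m\sum_ia_i|X_i\delta|\ge\kappa_0\norm{\delta}_2-\frac\lambda2\norm{\delta}_1,
\qquad
\frac1m\sum_i\eps_iX_i\delta\le\frac\lambda2\norm{\delta}_1 .
\end{equation}

\noindent\emph{Step 3: choice of the slope.}
If $S$ is the support of $\beta$, then
\[
\norm{\beta+\delta}_1-\norm{\beta}_1\ge\norm{\delta}_1-2\norm{\delta_S}_1\ge\norm{\delta}_1-2\sqrt s\norm{\delta}_2 .
\]
Combine this with \eqref{minorant}, \eqref{event} and $r\le1$. The $\ell_1$-terms cancel, and for every $\delta$,
\begin{align*}
Q(\beta+\delta)-Q(\beta)
&=\frac1m\sum_iB_i(X_i\delta)-\frac1m\sum_i\eps_iX_i\delta+\lambda(\norm{\beta+\delta}_1-\norm{\beta}_1)\\
&\ge(r\kappa_0-2\lambda\sqrt s)\norm{\delta}_2-C_1r^2 .
\end{align*}
Choose $r=3\lambda\sqrt s/\kappa_0$, which is at most $1$ for large $n$ because $\lambda\sqrt s=c_1\rho_y\to0$. Then $Q(\beta+\delta)>Q(\beta)$ whenever $\norm{\delta}_2>9C_1c_1\rho_y/\kappa_0^2$. Since $Q$ is continuous, it attains its minimum, and every minimizer lies within this distance of $\beta$. The proof for $\hat\gamma$ is identical.
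\end{proof}

\section{Proof of Theorem \ref{thm}}

Condition on the training data, and write $\E'$ for the conditional expectation. Norms of random variables in this section are also conditional.

\medskip\noindent\emph{Step 1: the bias.}
Put $y^c=y-\mu_f$, $z^c=z-\mu_g$, $h=\hat f-\mu_f$ and $k=\hat g-\mu_g$. Expanding the products in \eqref{Ihat} shows that $\Ihat=T-A_fA_g$, where
\begin{gather*}
T=\Pn_N[hk]+\Pn_y[(y^c-h)k]+\Pn_z[(z^c-k)h],\\
A_f=\hat\mu_f-\mu_f=\Pn_Nh+\Pn_y(y^c-h),\qquad
A_g=\hat\mu_g-\mu_g=\Pn_Nk+\Pn_z(z^c-k).
\end{gather*}
By \eqref{model}, $\E'A_f=\E'A_g=0$ and
\begin{equation}\label{bias}
\E'T=\E'[hk+(f^c-h)k+(g^c-k)h]=I^*-D,\qquad D=\E'[(h-f^c)(k-g^c)].
\end{equation}
Apply Proposition \ref{prop:lasso} to both fits, with $c_0+2$ in place of $c_0$. Its conclusions hold on a training event $\mathcal E$ of probability at least $1-p^{-c_0}/2$. Since $f$ and $g$ are Lipschitz, Assumption \ref{A1} gives, on $\mathcal E$,
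\begin{equation}\label{close}
\norm{h-f^c}_{\psi_2}\lesssim\rho_y,\qquad\norm{k-g^c}_{\psi_2}\lesssim\rho_z,\qquad |D|\lesssim\rho_y\rho_z .
\end{equation}
By Assumption \ref{A2} and \eqref{close}, all of $y^c,z^c,f^c,g^c,h,k$ then have bounded $\psi_2$-norms.

\medskip\noindent\emph{Step 2: the rate.}
Together, $T$, $A_f$ and $A_g$ contain seven averages. On $\mathcal E$, each is an average of at least $n$ independent terms with bounded $\psi_1$-norms. Let $t\le\sqrt n$. By \eqref{bern}, all seven lie within $Ct/\sqrt n$ of their means with conditional probability at least $1-14e^{-t^2}$. In that case
\[
|\Ihat-I^*|\le|T-\E'T|+|A_fA_g|+|D|\lesssim\frac t{\sqrt n}+\frac{t^2}n+\rho_y\rho_z\lesssim\frac t{\sqrt n}+\rho_y\rho_z ,
\]
which is \eqref{rate}. For $t>\sqrt n$, use the bound at $t=\sqrt n$, and note that $14e^{-n}\le p^{-c_0}/2$ for large $n$ because $\log p=o(n)$.

\medskip\noindent\emph{Step 3: replacing $\Ihat$ by $I_n$.}
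Substituting $(f^c,g^c)$ for $(h,k)$ turns $T$ into $I_n$. On $\mathcal E$, it changes each product inside the three averages by $O(\rho_y+\rho_z)$ in $L^2$, by \eqref{close} and the Cauchy--Schwarz inequality. Thus $T-I_n$ has conditional mean $-D$ and conditional standard deviation $O((\rho_y+\rho_z)/\sqrt n)$. Also $\E'A_f^2+\E'A_g^2\lesssim1/n$. Hence, on $\mathcal E$,
\begin{equation}\label{replace}
\sqrt n\,\E'|\Ihat-I_n|\lesssim\sqrt n\,\rho_y\rho_z+\rho_y+\rho_z+n^{-1/2}\to0,
\end{equation}
because $\sqrt n\rho_y\rho_z=\sqrt{s_\beta s_\gamma}\log p/\sqrt{n_{\max}}$. If $p\to\infty$, then $\Pr(\mathcal E)\to1$, and so $\Ihat-I_n=o_p(n^{-1/2})$.

By passing to subsequences, it remains to treat bounded $p$. In Section A, let $t$ be any large constant. With probability at least $1-4de^{-t^2}$, \eqref{event} holds with $Ct/\sqrt m$ in place of $\lambda/2$. Since now $\norm{\delta}_1\lesssim\norm{\delta}_2$, we obtain $Q(\beta+\delta)-Q(\beta)\ge(r\kappa_0-C't/\sqrt m)\norm{\delta}_2-C_1r^2$. The choice $r=2C't/(\kappa_0\sqrt m)$ gives $\norm{\hat\beta-\beta}_2\lesssim t\rho_y$, and similarly for $\hat\gamma$. So \eqref{replace} holds, with a constant depending on $t$, on an event of probability arbitrarily close to one. Again $\Ihat-I_n=o_p(n^{-1/2})$.

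\medskip\noindent\emph{Step 4: the normal limit.}
Group the terms of \eqref{In} by individual. This writes $I_n-I^*$ as a sum of $N$ independent centered variables, whose third absolute moments add up to $O(N^{-2}+n_y^{-2}+n_z^{-2})=O(n^{-2})$. Under \eqref{N2}, this is $o(\Var(I_n)^{3/2})$. Lyapunov's theorem gives $(I_n-I^*)/\sqrt{\Var(I_n)}\overset{d}{\to}N(0,1)$, and \eqref{clt} follows from Step 3. \qed

\section{Proofs of Propositions \ref{prop:suff} and \ref{prop:nec}}

\begin{proof}[Proof of Proposition \ref{prop:suff}]
(a) For a unit vector $\delta$ we have $\E(X_i\delta)^2\ge1/K$, which proves the first claim. If $\norm{\beta}_2\le C$, there is a constant $R$ such that
\[
\E\big[(X_i\delta)^2\mathbf 1\{|X_i\beta|>R\}\big]\le C\Pr(|X_i\beta|>R)^{1/2}\le1/(2K).
\]
We may then take $\kappa=\min_{|u|\le R}f'(u)/(2K)$.

(b) Conditioning on all the genotypes gives
\[
\Var(I_n)\ge\E\,\Var(I_n\mid(x_i)_i)\ge c\{\Var(g^*)/n_y+\Var(f^*)/n_z\}\ge c/(Kn).\qedhere
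\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
In both examples the two traits are observed on the same individuals.

(a) Let the entries of $x_i$ be independent, each equal to $0$ with probability $1/2$ and otherwise uniform on $[-1,1]$. Let $y_i=z_i$ be Bernoulli with mean $f(nx_{i1})$, where $f$ is the logistic function, and use the same fit for both traits. Then $\Var(\eps_i)\ge1/8$, and $f^c$ converges in law to a variable taking the values $0,\frac12,-\frac12$ with probabilities $\frac12,\frac14,\frac14$. So Assumptions \ref{A1}--\ref{A3} hold, and \eqref{N2} follows from $\Var(I_n)\ge\Var((f^c)^2)/n$.

Put $\lambda=c_1\sqrt{\log n/n}$. The logistic loss is nonnegative, so $\lambda\norm{\hat\beta}_1\le Q(0)=\log2<1$. The event $\lambda/2\le|x_{i1}|\le\lambda$ has probability $\lambda/4$. On this event, reversing the sign of $x_{i1}$ changes $\hat f$ by at most $1/2$, since $f'\le1/4$. It changes $f^*$ by at least $\tanh(n\lambda/4)$, which tends to $1$. For large $n$ we thus have $|\hat f-f^*|\ge1/5$ at one of the two points, and so
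\[
D=\E'(\hat f-f^*)^2\ge\lambda/200 .
\]
All terms in $T$, $A_f$ and $A_g$ are bounded, so \eqref{bias} gives $\Ihat-I^*=-D+O_p(n^{-1/2})$. Hence $\sqrt n(\Ihat-I^*)\to-\infty$ in probability. This contradicts \eqref{rate}, even with an added $o(n^{-1/2})$. It contradicts \eqref{clt} because $\Var(I_n)\lesssim1/n$.

(b) Let $x_i$ be uniform on $\{-1,1\}^p$, let $\eps_i\sim N(0,1)$ be independent of $x_i$, and put
\[
y_i=x_{i1}+\eps_i,\qquad z_i=x_{i1}-(1-n^{-2})\eps_i .
\]
The assumptions hold, $I^*=1$ and $I_n=1+n^{-3}\sum_{i\in\I_y}\eps_ix_{i1}$. Thus $\Var(I_n)=n^{-5}$.

Let $\bar\eps=\Pn_N\eps$. Condition on the training data, the genotypes and the differences $\eps_i-\bar\eps$ for $i\in\I_y$. The law of $\bar\eps$ is still $N(0,1/n)$, with density at most $\sqrt n$. The three averages in \eqref{Ihat} are affine in $\bar\eps$, and $\hat\mu_f\hat\mu_g=(\Pn_Ny)(\Pn_Nz)$. So $\Ihat$ is a quadratic in $\bar\eps$ with leading coefficient $1-n^{-2}$. The values of $\bar\eps$ for which $|\Ihat-1|\le n^{-2}$ therefore have Lebesgue measure $O(n^{-1})$ and probability $O(n^{-1/2})$. It follows that $|\Ihat-I^*|/\sqrt{\Var(I_n)}>\sqrt n$ with probability tending to one.
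\end{proof}

\end{document}
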